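# VARIANCE INEQUALITIES AND INCOMPLETENESS FOR AMP CHAIN GRAPH MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

A conditional independence is equivalent to a four-term linear inequality among the proportions of variance that subsets of the variables explain. For an AMP chain graph model, p-separation determines which of these inequalities are valid. This paper considers all linear inequalities among explained variances, with no bound on the state spaces. If two sufficiently large connected subgraphs are p-separated, then the valid rational inequalities are not recursively enumerable, so no sound effective system of rules derives them all. This occurs for single fixed graphs, including those for two independent groups of ten variables and for a Markov chain of length 919. It persists for strictly positive discrete distributions, and for normal vectors with quadratic responses. The proof identifies a projection of a face of the attainable region with a set of quantum correlations, and compresses the theorem MIP\* = RE to a fixed number of projections. It is also shown that the region is a polytope exactly when the graph is complete apart from isolated vertices, and that validity is decidable for normal AMP models with linear responses.

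**1. Introduction.** A completeness theorem guarantees that a graphical criterion finds every conditional independence (CI) implied by a Markov model. Such theorems were obtained by Geiger and Pearl (1988) for acyclic directed graphs (ADG), by Studený and Bouckaert (1998) for LWF chain graphs, and by Levitz, Perlman and Madigan [LPM] (2001) for chain graphs (CG) under the alternative Markov property of Andersson, Madigan and Perlman [AMP] (2001). The criterion in the last case is *p-separation*. These theorems say which dependences must vanish. It is natural to ask also what the graph implies about the sizes of the others.

For a standardized response Y = f(X), let r(T) be the proportion of its variance explained by X_T. This is the nonparametric R², or closed Sobol' index, on which measures of variable importance are based; cf. Owen and Prieur (2017). For independent variables, all linear constraints on r follow from the decomposition of Hoeffding (1948), the best known being the inequality of Efron and Stein (1981). For a general CG, p-separation of A and B by S is equivalent to the validity of

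(1.1)  r(A∪S) + r(B∪S) ≤ r(A∪B∪S) + r(S).

Thus [LPM] supply a complete criterion for one family of variance inequalities. The question studied here is whether there is a complete criterion for all of them.

Theorem 4.1 shows that in general there is none. If state spaces of arbitrary size are allowed and two sufficiently large connected subgraphs of G are p-separated, then no algorithm lists the valid inequalities for G, and none approximates their sharp constants. The graph is fixed in this statement, and only the coefficients vary. One assumption,

(X₁, …, X₁₀) ⫫ (X₁₁, …, X₂₀),

is enough, as is the Markov chain assumption for 919 variables.

The proof has two parts. Theorem 3.1 shows that the explained variances on the two sides of a p-separation reproduce exactly the closed set of bipartite quantum correlations, although all the random variables are classical. Conditional expectations act as measurements, and the response acts as an entangled state. Proposition 4.1 then reduces the halting problem to the feasibility of linear conditions on the Gram matrix of 229 projections. It starts from the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen (2020), in which the number of projections grows with the Turing machine.

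Two further results hold for all CGs. Theorem 5.1 determines the graphs for which finitely many inequalities imply all others. Theorem 6.1 shows that validity is decidable for normal AMP models with vector-valued vertices and linear responses. For these models, then, undecidability begins at responses of degree two.

The nearest earlier results are as follows. With no Markov assumption, monotonicity is known to be the only constraint on related measures of informativeness; cf. Cover and Van Campenhout (1977) and Farràs et al. (2017). Kela et al. (2020) derived semidefinite constraints on covariances from latent variable graphs. Li (2023) and Kühne and Yashfe (2022) proved that CI implication is undecidable. There the input is an arbitrary list of CIs on arbitrarily many variables, whereas here the CI structure is fixed and completely understood. Fu, Miller and Slofstra (2021) proved that membership in quantum correlation sets of a fixed size is undecidable. Their theorem applies also to commuting-operator correlations, whose strictly valid inequalities can be listed, so it does not yield the conclusion needed here.

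Several devices are borrowed. Lemma 3.1 uses the secret sharing scheme of Ito, Saito and Nishizeki (1987), and passes keys against the direction of arrows as is done in secure message transmission; cf. Renault, Renou and Tomala (2014). Storing an instance in the digits of a parameter, as in Lemma 4.1, is an idea used by Cubitt, Pérez-García and Wolf (2015). Lemma 4.2 is a unitary form of von Staudt's construction for multiplication. The results quoted from operator theory are stated in the Appendix as (A1)–(A4).

**2. AMP models and variance inequalities.** Throughout, G ≡ (V, E) is a CG, graphical terminology follows [LPM], and juxtaposition of sets denotes union. The graph G^∧ retains only the lines of G. An interior vertex w of a trail is *head-no-tail* if it occurs as → w ←, → w — or — w ←. All state spaces are standard Borel. "G-Markovian" means AMP global G-Markovian, and A ⋈_p B | S denotes p-separation. Three known facts will be used.

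- (M1) A ⫫ B | S holds for every G-Markovian distribution iff A ⋈_p B | S. If p-separation fails, there is a nonsingular normal counterexample ([LPM], Theorems 4.1 and 5.1).
- (M2) If G′ is a subgraph of G with the same vertices, every G′-Markovian distribution is G-Markovian ([LPM], Corollary 4.2).
- (M3) Order the chain components so that arrows point forward. A distribution is G-Markovian iff the following holds for each component τ. Given the earlier components, X_τ is global G_τ-Markovian, and for each A ⊆ τ the conditional law of X_A depends only on X_{pa(A)} ([AMP], 2001).

Suppose that each X_v takes values in an abelian group. An *additive system* for G has the form

(2.1)  X_v = Σ_{u∈pa(v)} β_{vu} X_u + ε_v,  v ∈ V,

where the β_{vu} are homomorphisms and ε is global G^∧-Markovian. Such a system is G-Markovian by (M3). It is a *normal system* if X_v ∈ ℝ^{d_v}, the β_{vu} are matrices, and ε ~ N(0, Ψ⁻¹), where Ψ is positive definite and Ψ_{vw} = 0 unless v = w or v — w.

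DEFINITION 2.1. A *response* is a function Y = f(X) with mean 0 and variance 1. Its *profile* is

r(T) := Var E[Y | X_T],  T ⊆ V.

The *variance region* ℛ(G) is the closed convex hull of the profiles of all responses under all G-Markovian distributions. The region ℛ_disc(G) is defined in the same way from strictly positive distributions on finite spaces of any size. The region ℛ_quad(G) is defined from normal systems of any dimensions and polynomial responses of degree at most two.

A *variance inequality* is an inequality Σ_T c_T r(T) ≤ c with rational coefficients. It is *valid* for a region if it holds throughout that region, equivalently, for every profile used to define it. Its *sharp constant* is the maximum of its left side over the region.

Write E_T for the orthogonal projection E[· | X_T] on L². Then r(T) = ‖E_T Y‖².

PROPOSITION 2.1. *Let A, B, S be disjoint, with A, B ≠ ∅. Inequality (1.1) is valid for ℛ(G) iff A ⋈_p B | S.*

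PROOF. If A ⫫ B | S, then E_{AS} − E_S and E_{BS} − E_S are mutually orthogonal subprojections of E_{ABS} − E_S, which gives (1.1). If p-separation fails, (M1) provides a normal distribution with Cov(X_a, X_b | X_S) ≠ 0 for some a ∈ A, b ∈ B. Take Y proportional to X_a − E_S X_a. Then r(AS) = r(ABS) = 1, r(S) = 0 and r(BS) > 0. □

**3. Variance profiles and quantum correlations.** Let m ≥ 2. Denote by 𝒬_m the closure of the set of arrays (α, β, γ) of the form

(3.1)  α_i = ‖(Π_i ⊗ I)ψ‖²,  β_j = ‖(I ⊗ Π′_j)ψ‖²,  γ_{ij} = ‖(Π_i ⊗ Π′_j)ψ‖²,

where 1 ≤ i, j ≤ m, the Π_i and Π′_j are orthogonal projections on Hilbert spaces ℋ and ℋ′, and ψ ∈ ℋ ⊗ ℋ′ is a unit vector. This is the closed set of quantum correlations with m binary measurements on each side.

DEFINITION 3.1. An *m-dealer* is a CG of one of the following types:

- (i) a complete graph on k vertices that has at least m vertex subsets of size ⌊k/2⌋;
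- (ii) a star with m leaves whose edges are all lines, all outward arrows, or all inward arrows;
- (iii) a single trail with at least 2m + 1 vertices, endpoints included, that are not head-no-tail.

THEOREM 3.1. *Suppose that G contains two m-dealers as subgraphs, not necessarily induced, with vertex sets A and B, and that A ⋈_p B | S. Then there are sets T₁, …, T_m ⊆ A and T′₁, …, T′_m ⊆ B such that the map*

(3.2)  α_i = r(T_i B S),  β_j = r(A T′_j S),  γ_{ij} = r(T_i T′_j S)

*sends {r ∈ ℛ : r(ABS) = 1} onto 𝒬_m. Here ℛ may be any of ℛ(G), ℛ_disc(G), ℛ_quad(G).*

Two lemmas are needed. Let Γ be a finite cyclic group or ℝ^d. Let σ = (σ₀, …, σ_m) be a random element of Γ^{m+1}, called the *seed*. *Keys* are Γ-valued variables independent of one another and of the seed. A family of *shifted keys* is obtained by adding to each key a fixed integer combination of σ₀, …, σ_m.

LEMMA 3.1. *Let H be an m-dealer with vertex set A, and set T₀ := A. There are sets T₁, …, T_m ⊆ A and, for each v ∈ A, a finite list X_v of integer combinations of the seed and the keys, with the following properties. The sets and coefficients depend only on H.*

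- *(a) For 0 ≤ i ≤ m, σ_i is an integer combination of the entries of X_{T_i}.*
- *(b) For 1 ≤ i ≤ m, X_{T_i} is a function of σ_i and a family of shifted keys.*
- *(c) For types (ii) and (iii), X is an additive system for H. Its errors are generated outward from a root in each tree of H^∧, each error being a linear function of the preceding one plus an independent innovation.*

PROOF. *Type (i).* Let T₁, …, T_m be distinct subsets of size ⌊k/2⌋. For each j = 0, …, m, give a new key to every vertex of T_j but one, and give the remaining vertex σ_j minus the sum of these keys. Then (a) holds.

If i ≥ 1 and j ≠ i, then T_i misses a vertex of T_j. If it misses the remaining vertex, it sees only keys from the j-th construction. Otherwise it misses the holder of a key κ, and σ_j enters only through κ − σ_j. This proves (b).

*Type (ii).* For lines or outward arrows, the center holds σ, leaf i holds σ_i, and T_i consists of leaf i. For inward arrows, leaf i holds two keys κ_i, κ′_i. The center holds σ_i + κ_i for i = 1, …, m, together with σ₀ + Σ_i κ′_i, and T_i consists of the center and leaf i. In each case (a)–(c) are immediate.

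*Type (iii).* Choose vertices a₁, …, a_m, c, b₁, …, b_m, in this order along the trail, none of them head-no-tail. Let T_i consist of a_i, b_i and all head-no-tail vertices. Give σ to c.

For each j ≥ 1 make the following construction on the subtrail from a_j to b_j. Cut the subtrail into *sections* at its head-no-tail vertices. No interior vertex of a section is head-no-tail. Hence each section consists of an undirected *core*, possibly a single vertex, and two possibly empty directed paths leading away from the core.

Choose a new key for each section and label every edge of that section with it. In the section containing c, add σ_j to the labels on one side of c. Use the side away from the core, or either side if c lies in the core. Each head-no-tail vertex of the subtrail receives its right label minus its left label. Every other vertex of the subtrail receives the labels of its incident edges.

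The differences held by the head-no-tail vertices and the two end labels telescope to ±σ_j. This proves (a).

For (b), everything in the i-th construction is a function of σ_i and the keys. If j ≠ i, the j-th subtrail contains exactly one of a_i, b_i. The keys of that subtrail can be shifted so that, on the side of c containing this vertex, every label is a shifted key, while on the other side every label is a shifted key plus one common term ±σ_j. That term cancels in every difference, so (b) holds.

For (c), include the labels on each core in the errors of its vertices, and include σ in ε_c. The tail of an arrow is never head-no-tail. It therefore holds the label of that arrow, which the head can read from it. If c is outside the core, it adds σ_j from its own error. Thus (2.1) holds.

Root the chain component of c at c, and the other components arbitrarily. Each key enters as an innovation at the vertex of its core nearest the root, and the labels are then copied along the core. The only change of label within a core occurs at the root c. This proves (c). □

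LEMMA 3.2. *Let H be an m-dealer, and let Π₁, …, Π_m be orthogonal projections on ℝ^d. There is a sequence of strictly positive H-Markovian distributions on finite spaces, with centered ℝ^d-valued functions φ of X, along which*

(3.3)  Cov(φ) → I,  Cov(E_{T_i} φ) → Π_i,  1 ≤ i ≤ m.

*There is also such a sequence of normal systems, with φ linear.*

PROOF. Let ξ ~ N(0, I_d), so that E[ξ | Π_i ξ] = Π_i ξ. At first we ignore positivity and nonsingularity.

For the finite case, take a refining sequence of finite partitions that generates the Borel sets of ℝ^d. Label the cells by distinct elements of a cyclic group Γ. Let σ₀ be the label of ξ, let σ_i be that of Π_i ξ, and take uniform keys. Shifted keys are then independent of the seed. Put φ := E[ξ | σ₀]. By Lemma 3.1(a) and (b),

E_{T_i} φ = E[φ | σ_i].

Martingale convergence gives φ → ξ and E[φ | σ_i] → Π_i ξ in L², hence (3.3).

For the normal case, put σ₀ = φ = ξ and σ_i = Π_i ξ, and take keys distributed as N(0, K²I). The conditional covariance of ξ given X_{T_i} lies between that given σ_i alone and that given σ_i and the shifted keys. The first equals I − Π_i, and the second tends to I − Π_i as K → ∞.

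It remains to perturb each distribution. Add small independent noise of full support to every X_v for type (i), and to every innovation, including those at the roots, for types (ii) and (iii). In the finite case the noise is zero with probability near one, and in the normal case it is normal with small variance. The result is strictly positive or nonsingular. It is H-Markovian by Lemma 3.1(c), or because a complete graph imposes no restriction. Every nonsingular centered normal distribution is a normal system for a complete CG, by successive regression.

Keep φ as the same function of X, recentered. On a fixed finite space the covariances in (3.3) are continuous in the probability table. In the normal case the perturbed vector is X + δN with N independent of X. Its T_i-coordinates are no more informative about ξ than X_{T_i}, and the old linear predictor applied to them converges as δ → 0. So sufficiently small perturbations preserve (3.3). □

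PROOF OF THEOREM 3.1. Take the sets T_i and T′_j from Lemma 3.1.

("into"). Let X be G-Markovian and let Y be a response. By (M1), for almost every value s of X_S the conditional law of (X_A, X_B) is a product P_A^s × P_B^s. The restriction ψ_s of E_{ABS}Y to X_S = s belongs to L²(P_A^s) ⊗ L²(P_B^s).

For T ⊆ A and T′ ⊆ B, conditional expectation given (X_T, X_{T′}) under this product law is a tensor product E_T^s ⊗ E_{T′}^s of orthogonal projections. Therefore

r(T T′ S) = ∫ ‖(E_T^s ⊗ E_{T′}^s) ψ_s‖² dP_S(s).

The projections E_A^s and E_B^s are identities. Hence (r(ABS), α, β, γ) is an integral of elements of the cone {(t, tq) : t ≥ 0, q ∈ 𝒬_m}. This cone is closed and convex by (A1), so it contains that vector for every r ∈ ℛ(G). Now set r(ABS) = 1.

("onto"). By (A1) and the compactness of ℛ, it suffices to obtain the arrays (3.1) with ℋ = ℋ′ = ℝ^d. Apply Lemma 3.2 independently to the two dealers, obtaining φ and φ′. Give all other vertices independent fair bits or standard normal variables. The joint distribution is G-Markovian by (M3) and (M2), and in the normal case it is a normal system for G.

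Regard ψ as a d × d matrix, and put Y := φᵀψφ′. Then Y has mean zero, and it is quadratic in the normal case. By independence,

Var E[Y | X_{TT′S}] = trace(Cov(E_T φ) ψ Cov(E_{T′} φ′) ψᵀ)

for T ⊆ A and T′ ⊆ B. By (3.3), Var Y → 1, and after standardization the quantities (3.2) converge to (3.1). Also r(ABS) = 1 throughout. Any limit point of these profiles has the required image. □

**4. Incompleteness of every effective criterion.** The main result can now be stated.

THEOREM 4.1. *Let G be a fixed CG containing two 229-dealers whose vertex sets are p-separated by some set S. Let ℛ be any of ℛ(G), ℛ_disc(G), ℛ_quad(G).*

- *(a) The set of variance inequalities valid for ℛ is not recursively enumerable.*
- *(b) No algorithm, given rational coefficients (c_T) and a rational η > 0, computes the sharp constant to within η.*

COROLLARY 4.1. *The conclusions of Theorem 4.1 hold for:*

- *(a) the disjoint union of two complete graphs on ten vertices;*
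- *(b) the undirected or directed path on 919 vertices;*
- *(c) every CG in which the vertex sets of two connected subgraphs, each with at least N₀ vertices, are p-separated. Here N₀ is an absolute constant, and connectedness refers to the skeleton.*

PROOF. Put m = 229. (a) A set of ten elements has 252 subsets of size five. (b) The middle vertex separates two paths with 459 = 2m + 1 vertices each. (c) Every sufficiently large connected graph contains a vertex of degree at least 3m or a trail with 6m + 3 vertices. The former gives a dealer of type (ii). The latter gives one of type (iii), because no three consecutive vertices of a trail are all head-no-tail. By (M1), p-separation passes to subsets. □

Write tr for the normalized trace of a matrix. Let 𝒟_m be the closure of the set of Gram matrices (tr Π_iΠ_j), where Π₁, …, Π_m are complex orthogonal projection matrices of any common size. Theorem 4.1 rests on the following.

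PROPOSITION 4.1. *Let m = 229. From a Turing machine M one can compute a rational affine subspace ℒ_M of ℝ^{m×m} such that ℒ_M meets 𝒟_m iff M halts.*

In this section an *algebra* is a tracial ultraproduct of matrix algebras, with faithful normalized trace τ; see (A3). Matrix algebras are special cases.

Apply (A4) to M. Let k be the number of questions, number the question–answer pairs 0, …, n − 1, and let R be the set of forbidden pairs. Enlarge R to include all pairs having the same question and different answers. Consider the following conditions on projections π₀, …, π_{n−1}:

(4.1)  π_i π_j = 0 for (i, j) ∈ R,  Σ_i τ(π_i) = k.

The projections belonging to one question are orthogonal, so the trace condition forces their sum to be 1. By (A3) and (A4), system (4.1) has a matrix solution if M halts, and has no solution in any algebra otherwise.

We first replace (4.1) by a system with a fixed number of unknowns. Put L := n(n + 1), and identify t ∈ ℤ_L with the pair

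(i(t), j(t)) := (t mod n, t mod (n + 1)).

Thus n + 1 corresponds to (1, 0), and −n corresponds to (0, 1). Let b_t be the indicator of (i(t), j(t)) ∈ R, and let c_t be the indicator of i(t) = j(t). Define

δ_t := 3b_t + 6c_t,  λ_t := Σ_{l≥0} δ_{t+l} 10^{−l−1}.

The λ_t are computable rational numbers in [0, 1], and

(4.2)  λ_{t+1} = 10λ_t − δ_t.

They are distinct. Indeed, a decimal expansion with digits in {0, 3, 6, 9} is determined by its value. Also c_t = 1 exactly for t = 0, …, n − 1, so the sequence (δ_t) has least period L.

The new unknowns are unitaries u, v, w, z, z′ and projections b, c, e, e′, p, q, s. With h := (z + z′)/2, the conditions are:

(4.3)  uv = vu = w,  zz′ = 1;

(4.4)  b, c, p, q commute with z;  bc = cb,  pv = vp,  qu = uq;

(4.5)  hw = w(10h − 3b − 6c);

(4.6)  he = λ₀e,  he′ = λ_{n+1}e′,  ue = e′u;

(4.7)  bp = s,  sq = 0,  cp = cq;

(4.8)  τ(e) = 1/L,  τ(p) = k/n.

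LEMMA 4.1. *If (4.1) has a matrix solution, so does (4.3)–(4.8). If (4.3)–(4.8) has a solution in some algebra, so does (4.1).*

PROOF. Given a solution of (4.1) on ℂ^d, put π_n := 0 and work on the direct sum of copies of ℂ^d indexed by ℤ_L. Let u, v, w shift the index by n + 1, −n, 1, respectively. On the t-th copy let

z = λ_t + √(−1)·(1 − λ_t²)^{1/2},  b = b_t,  c = c_t,  p = π_{i(t)},  q = π_{j(t)}.

Let e and e′ project onto the copies 0 and n + 1, and put z′ = z\*, s = bp. Relation (4.5) is (4.2), and the other conditions follow directly from the definitions.

Conversely, suppose that (4.3)–(4.8) hold. Then h is a self-adjoint contraction commuting with b, c, p, q. Let N_t be its spectral projection at λ_t.

Decompose N_t according to the joint values (b′, c′) ∈ {0, 1}² of b and c. On such a part, (4.5) and (4.2) show that w\*hw acts as the scalar

λ_{t+1} + δ_t − 3b′ − 6c′.

If the part is nonzero, this scalar lies in [−1, 1]. Since λ_{t+1} ∈ [0, 1] and δ_t − 3b′ − 6c′ is a multiple of 3, that multiple is zero. Therefore

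(4.9)  bN_t = b_t N_t,  cN_t = c_t N_t,  wN_t w\* ≤ N_{t+1}.

Now N₀ ≥ e, so every N_t has trace at least 1/L. The L projections N_t are orthogonal because the λ_t are distinct. It follows that

Σ_t N_t = 1,  N₀ = e,  wN_t w\* = N_{t+1}.

By (4.6), ueu\* = e′ ≤ N_{n+1}, and the traces force equality. Since u commutes with w and v = u\*w,

uN_t u\* = N_{t+n+1},  vN_t v\* = N_{t−n}.

Both p and q commute with every N_t. Hence

π_i := e u^{−i} p u^i (0 ≤ i < n),  π′_j := e v^{−j} q v^j (0 ≤ j ≤ n)

are projections below e. If t corresponds to (i, j) and y := u^i v^j, then (4.3) and (4.4) give

(4.10)  y\*(N_t p)y = π_i,  y\*(N_t q)y = π′_j.

If i = j, then (4.9) and cp = cq give N_t p = N_t q, so π_i = π′_i. If (i, j) ∈ R, then (4.9) and bpq = 0 give N_t pq = 0, so π_i π_j = π_i π′_j = 0.

Finally, summing traces in (4.10) gives k/n = τ(p) = (n + 1) Σ_i τ(π_i). Thus the π_i satisfy (4.1) in the corner determined by e, whose normalized trace is Lτ. □

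The next lemma removes the products. A *quadratic system* has unitary unknowns x₁ = 1, x₂, …, x_g and a list 𝒲 of ordered pairs of indices containing all (a, 1) and (1, a). Its conditions are finitely many rational linear relations among the products x_a x_b, (a, b) ∈ 𝒲, together with prescribed rational values for some of the numbers Re τ(x_a).

LEMMA 4.2. *Given a quadratic system, put m := 3 + 4g + 3|𝒲|. One can compute a rational affine subspace ℒ of ℝ^{m×m} with the following properties. If the system has a matrix solution, ℒ meets 𝒟_m. If ℒ meets 𝒟_m, the system has a solution in some algebra.*

PROOF. By (A3), each point of 𝒟_m is the Gram matrix of m projections in an algebra. A rational linear combination y of these projections and 1 vanishes iff τ(y²) = 0. Two projections are orthogonal iff their product has trace zero. Both conditions are rational affine conditions on the Gram matrix. In particular, at the cost of one additional projection, we may require a given rational linear combination to be a projection.

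Begin with projections J₁, J₂, J₃ whose sum is 1. They are then orthogonal. Call F an *ij-link* if

F = (J_i + J_j + ω + ω\*)/2,  where ωω\* = J_i and ω\*ω = J_j.

FACT 1. *A projection F ≤ J_i + J_j is an ij-link iff (4F + 2J_i − J_j)/5 is a projection.*

To see this, work in the corner with identity J := J_i + J_j. The elements ρ := J_i − J_j and ρ′ := 2F − J are self-adjoint unitaries there. The stated condition says that ((3ρ + 4ρ′)/5)² = J, that is, ρρ′ + ρ′ρ = 0. This holds iff the diagonal blocks of ρ′ vanish, which is the link condition.

FACT 2. *Let F₁₂, F₂₃, F₁₃ be links with partial isometries ω₁₂, ω₂₃, ω₁₃. Then ω₁₂ω₂₃ = ω₁₃ iff*

K := (2F₁₂ + 2F₂₃ + 2F₁₃ − 1)/3

*is a projection.*

Indeed, the (1, 3)-block of K² = K reads (2ω₁₃ + ω₁₂ω₂₃)/9 = ω₁₃/3. Conversely, if ω₁₂ω₂₃ = ω₁₃, then K = yy\*/3, where y := J₁ + ω₁₂\* + ω₁₃\* satisfies y\*y = 3J₁.

For each index a introduce a 12-link and a 23-link, with partial isometries μ_a and ν_a. By Fact 1 this takes 4g projections. For each (a, b) ∈ 𝒲 introduce a 13-link F_{ab}, and require its partial isometry to be μ_a ν_b. By Facts 1 and 2 this takes 3|𝒲| projections. Require also that F_{a1} = F_{1a}, that is, μ_a ν₁ = μ₁ν_a.

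Under these conditions τ(J_i) = 1/3. The elements x_a := μ_a μ₁\* are unitaries in the corner determined by J₁, with x₁ its identity, and

μ_a ν_b = μ_a μ₁\* μ_b ν₁ = x_a x_b μ₁ν₁.

Put Z_{ab} := 2F_{ab} − J₁ − J₃. A real linear combination of the x_a x_b vanishes iff the same combination of the Z_{ab} does. Moreover τ(Z_{a1}Z₁₁) = 2 Re τ(x_a), and the normalized trace of the corner is 3τ. Thus every condition of the quadratic system becomes a rational affine condition on the Gram matrix.

Let ℒ be defined by all the conditions above. A point of ℒ ∩ 𝒟_m yields a solution in the corner. Conversely, a matrix solution yields suitable 3 × 3 block matrices: place x_a in block (1, 2) to form μ_a, and in block (2, 3) to form ν_a. □

PROOF OF PROPOSITION 4.1. In (4.3)–(4.8), write each of the seven projections as (1 + x)/2, with x unitary, and impose x² = 1. This gives a quadratic system with g = 13 unknowns, counting the identity. There are 25 pairs containing the identity. Relations (4.3)–(4.7) use 3, 14, 6, 6 and 4 further pairs, respectively, and the relations x² = 1 use seven more. Thus |𝒲| = 65, and the construction in Lemma 4.2 uses 3 + 52 + 195 = 250 projections.

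Some of these are required to be equal. For each of the twelve indices a ≠ 1 we imposed F_{a1} = F_{1a}. The two auxiliary projections attached to these links by Fact 1 are then equal as well. Identifying each such pair removes 24 projections and leaves 226. Adjoin three zero projections to obtain m = 229. The assertion follows from Lemmas 4.1 and 4.2 and the property of (4.1) noted above. □

PROOF OF THEOREM 4.1. Use the notation (3.2) with m = 229. Let 𝒦_M be the rational polytope of all arrays r with entries in [0, 1] that satisfy

r(ABS) = 1,  α_i = β_i = γ_{ii} for all i,  γ ∈ ℒ_M.

By Theorem 3.1 and (A2), ℛ meets 𝒦_M iff 𝒟_m meets ℒ_M. By Proposition 4.1, this occurs iff M halts.

Both ℛ and 𝒦_M are compact and convex. Hence they are disjoint iff some rational inequality holds strictly throughout ℛ and fails throughout 𝒦_M. Whether a given inequality fails throughout 𝒦_M is decidable by linear programming.

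Suppose that an algorithm lists only valid inequalities and eventually lists every one that holds strictly throughout ℛ. Searching this list for an inequality that fails throughout 𝒦_M would terminate iff M does not halt. The nonhalting machines would then be recursively enumerable, which is false. An enumeration as in (a) would be such an algorithm, and an approximation procedure as in (b) would provide one. □

REMARK 4.1. The absence of a bound on the state spaces is essential. For prescribed finite state spaces, validity is a sentence in the theory of real closed fields and is decidable (Tarski, 1951). Searching through all sizes therefore lists the inequalities that are *not* valid for ℛ_disc(G). It follows that, for the graphs in Theorem 4.1, the size of the smallest discrete counterexample has no computable bound in terms of the coefficients.

**5. Chain graphs with finitely many variance inequalities.** The variance region ceases to be polyhedral for much smaller graphs than those of Section 4.

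THEOREM 5.1. *The region ℛ(G) is a polytope iff V is the disjoint union of a complete set C and a set J of isolated vertices. In that case put*

r_I(T) := Σ_{I′⊆I} (−1)^{|I∖I′|} r(T I′),  I ⊆ J, T ⊆ C.

*Then ℛ(G) is determined by r(∅) = 0, r(V) = 1 and*

(5.1)  0 ≤ r_I(T) ≤ r_I(T′),  I ⊆ J, T ⊆ T′ ⊆ C.

PROOF. ("if"). The model asserts that X_C and the X_v, v ∈ J, are mutually independent. Let H_I be the Hoeffding projection on L²(X_J) associated with I. Then r_I(T) = ‖(E_T ⊗ H_I)Y‖², which gives (5.1).

Conversely, under (5.1) each r_I is a nonnegative combination of indicators of nonempty increasing families 𝒰 of subsets of C. The total weight is Σ_I r_I(C) = r(V) = 1. When I = ∅, only families with ∅ ∉ 𝒰 occur. It suffices to realize each such pair (I, 𝒰).

If ∅ ∈ 𝒰, put θ := 0. Otherwise let θ be a fair bit, and share it separately among the vertices of each T ∈ 𝒰 as in Lemma 3.1, type (i). A subset of C then determines θ if it belongs to 𝒰, and is independent of θ if it does not. Let the X_v, v ∈ J, be independent fair signs. The response (−1)^θ ∏_{v∈I} X_v has r_I equal to the indicator of 𝒰, and r_{I′} = 0 for I′ ≠ I.

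("only if"). Suppose that G is not of the stated form. There are two cases.

*Case 1: the skeleton is a disjoint union of complete graphs.* Two of them contain edges. These two edges are 2-dealers, p-separated by ∅. If ℛ(G) were a polytope, Theorem 3.1 would make 𝒬₂ a polytope, contrary to (A1).

*Case 2: some nonadjacent vertices x, z have a common neighbor y.* By (M3) and (M1), some set S p-separates x and z. Indeed, if they lie in different components, take the parents of the later one. If they lie in the same component, take the rest of that component and all earlier components.

Put Z := S∖{y}, and define five projections on L² as follows.

| | y ∉ S | y ∈ S |
|---|---|---|
| D₁ | E_{xZ} − E_Z | E_{xyZ} − E_{yZ} |
| D₂ | E_{zZ} − E_Z | E_{yzZ} − E_{yZ} |
| D₃ | I − E_{yzZ} | E_{xZ} − E_Z |
| D₄ | E_{yZ} − E_Z | I − E_{xzZ} |
| D₅ | I − E_{xyZ} | E_{zZ} − E_Z |

In either column, cyclically consecutive projections are orthogonal, by nesting or by x ⫫ z | S. Each t_i := ‖D_i Y‖² is an affine function of the profile. The set of vectors (t₁, …, t₅) arising from a unit vector and five such projections, in any Hilbert space, is convex by taking direct sums. It is closed because the projections may be replaced by those onto the spans of the D_i Y. So every point of ℛ(G) has a representation of this kind.

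For 0 < s < 1/2 consider the slice

(5.2)  t₂ = t₃ = s,  t₁ = t₄ = 1 − s.

On it, Y = D₁Y + D₂Y = D₃Y + D₄Y. The vector

W := D₁Y + D₄Y = 2Y − D₂Y − D₃Y

satisfies D₅W = 0, ⟨Y, W⟩ = 2 − 2s and ‖W‖² = 4 − 6s. Therefore

(5.3)  t₅ ≤ 1 − (2 − 2s)²/(4 − 6s) = s(1 − 2s)/(2 − 3s).

This bound is attained. Identify ℝ³ with the linear functions of a standard normal vector. Put a := √s and c := √(1 − 2s), and let

Y = (a, a, c),  e₁ = (0, a, c),  e₂ = (1, 0, 0),  e₃ = (0, 1, 0),  e₄ = (a, 0, c),  e₅ = (c, c, −a).

If y ∉ S, take (X_x, X_y, X_z) = (e₁, e₄, e₂). If y ∈ S, take (X_x, X_y, X_z) = (e₃, (0, c, −a), e₅). Let all other variables be independent of these and of one another. In both cases D_i acts on ℝ³ as the projection onto e_i, so (5.2) holds with equality in (5.3).

The graph induced on {x, y, z} has exactly one separation. It must be that of x and z by S ∩ {y}, since deleting edges preserves separations. The chosen variables satisfy this CI, so the distribution is G-Markovian by (M2).

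If ℛ(G) were a polytope, the maximum of t₅ on the slice (5.2) would be piecewise linear in s. The right side of (5.3) is not. □

EXAMPLE 5.1. For every Markov chain X₁, X₂, X₃ and every response,

r(1) + r(3) + r(12) + r(23) − 2r(2) − r(13) ≤ √5 − 1,

and the constant is sharp. The left side is t₁ + ⋯ + t₅ − 1 for the second column of the table. The bound Σ t_i ≤ √5 is the pentagon bound of Lovász (1979). Equality is attained by using his five umbrella vectors as e₁, …, e₅, with the handle as Y and with X₂ orthogonal to e₁ and e₂. The same configuration underlies the contextuality inequality of Klyachko et al. (2008), and the slice (5.2) corresponds to the argument of Cabello et al. (2013).

**6. Decidability for normal AMP models with linear responses.** The counterexamples in Proposition 2.1 are normal systems with linear responses. For this class every variance inequality can be decided, even when the dimensions of the vertices are unrestricted.

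THEOREM 6.1. *Let G be any CG with n vertices. Every profile of a linear response in a normal system for G is attained by such a system with d_v ≤ 4ⁿ for all v. The set of these profiles is semialgebraic, and there is an algorithm that, given G and a variance inequality, decides whether all of them satisfy it.*

PROOF. Give ℋ := ⊕_v ℝ^{d_v} the inner product ⟨e, e′⟩ := eᵀΨe′. Then ε is a standard normal element of ℋ, and Y = ⟨y, ε⟩ for a unit vector y. Let x(e) be the solution of (2.1) with error e, and put

N_T := {e ∈ ℋ : x(e)_T = 0}.

Observing X_T is equivalent to observing the component of ε orthogonal to N_T. Hence, if y^T denotes the projection of y onto N_T,

(6.1)  1 − r(T) = ‖y^T‖².

Note that y^∅ = y. Proceeding in an order in which parents precede their children, define

F_v := span{(y^T)_v : T ⊆ V} + Σ_{u∈pa(v)} β_{vu} F_u.

By induction, the j-th of these spaces has dimension at most 2ⁿ·2^{j−1} ≤ 4ⁿ.

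Restrict each β_{vu} to F_u, and restrict the quadratic form Ψ to ℋ′ := ⊕_v F_v. The restricted form is positive definite and retains the required zero blocks. These data define a normal system for G whose kernels are N_T ∩ ℋ′. Since y and all y^T belong to ℋ′, the projection of y onto N_T ∩ ℋ′ is still y^T. By (6.1) the profile is unchanged.

Adding independent coordinates makes every dimension equal to 4ⁿ. For fixed dimensions the profile is a rational function of (β, Ψ, y) on a semialgebraic set. The remaining assertions follow from quantifier elimination (Tarski, 1951). □

The results above do not determine the smallest graph for which Theorem 4.1 holds. In particular, decidability for Markov chains with 3 to 918 variables is not settled here.

**Appendix. RESULTS FROM OPERATOR THEORY.**

(A1) The set 𝒬_m is compact and convex. The arrays (3.1) arising from finite-dimensional spaces are dense in it (Scholz and Werner, 2008), and real spaces give the same arrays as complex spaces (McKague, Mosca and Gisin, 2009). The set 𝒬₂ is not a polytope (Tsirelson, 1980). Explicitly, with a_i := 2Π_i − I and b_j := 2Π′_j − I, the maximum of

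⟨ψ, [t a₁ ⊗ (b₁ + b₂) + a₂ ⊗ (b₁ − b₂)] ψ⟩

is 2(1 + t²)^{1/2}.

(A2) A matrix γ belongs to 𝒟_m iff (α, β, γ) ∈ 𝒬_m, where α_i = β_i = γ_{ii}. Such correlations are called *synchronous*. Kim, Paulsen and Schafhauser (2018, Theorem 3.6) show that they are limits of finite-dimensional synchronous correlations. The latter are exactly those given by traces on finite-dimensional C\*-algebras (Paulsen et al., 2016), and such traces are limits of normalized matrix traces.

(A3) Fix an ultrafilter on ℕ and a sequence of matrix algebras. On norm-bounded sequences (y_l) of matrices put τ(y) := lim tr(y_l), the limit being taken along the ultrafilter. The *tracial ultraproduct* is the quotient by the ideal {y : τ(y\*y) = 0}. It is a von Neumann algebra with faithful trace τ. By construction, every point of 𝒟_m is the Gram matrix of m projections in such an algebra. A finite family of projections with sum 1 can be represented by families of projection matrices with sum I. In particular, the *corner* e𝒜e of a nonzero projection e in such an algebra 𝒜, with trace τ/τ(e), is again a tracial ultraproduct. See Capraro and Lupini (2015) for background.

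(A4) MIP\* = RE (Ji et al., 2020) is used in its synchronous form. From a Turing machine M one can compute finite sets of questions x and answers a, and a set R of forbidden pairs ((x, a), (y, b)), with the following properties. Consider families of projection matrices Π_{xa}, of any common size, such that Σ_a Π_{xa} = I for every x.

- If M halts on the empty input, some such family has Π_{xa}Π_{yb} = 0 for every pair in R.
- If M does not halt, every such family has Σ_R tr(Π_{xa}Π_{yb}) ≥ 1/2.
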